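\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Let}{\coloneqq}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumption}{Assumption}

\title[Sharp bounds for stochastic predictive control]{Sharp stability and performance bounds for stochastic predictive control with a stabilizing final cost}
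\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study receding horizon control of nonlinear stochastic systems whose final cost satisfies the drift condition of Chatterjee and Lygeros with constant $b$, and whose cost-per-stage dominates an unbounded concave function $\phi$ of the final cost. Without irreducibility or bounds on the jumps, we find the exact worst-case probability of a large cost at any given time, and we characterize the $\phi$ that guarantee tightness or a given moment bound. For a cost-per-stage of degree $q$ and a final cost of degree $p>q$, the worst-case critical moment order is $q$ for horizon one and $q^2/p$ for every longer horizon. If, moreover, the transitions are minorized on the sublevel sets of the cost-per-stage and $\int^\infty \mathrm{d}y/(y\phi(y))<\infty$, then the bound $b$ on the long-run average cost can be replaced by the optimal $N$-stage cost divided by $N$, plus a vanishing error that is $O(1/N)$ when $q>p/2$. Under the same minorization, the average cost approaches the optimum exponentially fast in $N$ if $\phi$ grows linearly, and need not approach it for any other $\phi$.
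\end{abstract}
\maketitle

\section{Introduction}

A receding horizon controller is designed over $N$ stages and operated indefinitely, so its long-run behavior has to be inferred from finite-horizon data. For deterministic systems the classical device is to take a control Lyapunov function as the final cost \cite{MRRS}. Chatterjee and Lygeros \cite{CL} carried this device over to nonlinear systems with possibly unbounded noise. They showed that if the final cost satisfies a drift condition with constant $b$ under some feedback, then so does the optimal value function under the receding horizon policy, and they obtained $b$ as a bound on the long-run expected average cost. Two matters remain open in that analysis. First, bounds at individual times require either a condition on the jumps or a cost-per-stage that dominates a multiple of the final cost. The latter already fails for an integrator with bounded controls, where a quadratic cost-per-stage calls for a cubic final cost. Second, $b$ does not depend on the horizon, and it may be far from the optimal average cost.

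Both matters have been studied under additional structure. Stability in expectation is proved in \cite{MR} for constrained systems with bounded noise. For general processes, \cite{PR,GC} derive moment bounds from a constant negative drift and a restriction on the jumps. Concerning performance, geometric error bounds are known when ergodicity is imposed on all policies \cite{HL90}, and for linear-quadratic problems \cite{SNA}. Closest to our setting are the work of Chen and Meyn \cite{CM}, who start value iteration from a Lyapunov function on a countable state space, and that of Arapostathis and Borkar \cite{AB}, who assume that one policy is geometrically ergodic with a Lyapunov function of the same growth as the cost. Under further hypotheses, both prove asymptotic optimality as $N\to\infty$. Near-optimality without a final cost is obtained in \cite{Sch} from a strict stochastic dissipativity hypothesis.

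Here we keep the controller and the drift condition of \cite{CL}, and we describe the relative growth of the two costs by a concave function $\phi$. Such a function exists whenever the cost-per-stage is coercive and the final cost is bounded on bounded sets. Assuming nothing more than the existence of minimizers, we bound the distribution of the cost at every time and for every horizon. The bound is attained when the comparison between the costs holds without an additive constant. We also find necessary and sufficient conditions on $\phi$ for tightness, or a given moment bound, to hold for all such systems. For polynomial costs with a final cost of higher degree, looking two or more steps ahead guarantees strictly fewer moments than looking one step ahead.

We then sharpen the drift inequality itself. Under a minorization condition on the transitions and an integral condition on $\phi$, the constant $b$ can be replaced by the smallest predicted cost per stage, $\frac1N\inf_z V_N(z)$, up to an error that vanishes at an explicit rate. No policy needs to be geometrically stabilizing, and no continuity, convexity or dissipativity is assumed. Under the minorization we also determine for which $\phi$ the average cost must tend to the optimum: precisely those of linear growth, and for these the convergence is exponential.

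The system and the standing assumptions are introduced in \S\ref{s:sys}. Stability is treated in \S\ref{s:stab} and performance in \S\ref{s:perf}, and the respective proofs occupy Appendices \ref{s:appA} and \ref{s:appB}. The finite-horizon problems are assumed to be solved exactly, and computational questions are left aside.

\section{System description and standing assumptions}\label{s:sys}

The plant is
\begin{equation}\label{e:sys}
x_{t+1}=f(x_t,u_t,w_t),\qquad x_0=x,\quad t\in\N_0,
\end{equation}
with the following data:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item the states and the controls lie in Borel subsets $\XX$ and $\UU$ of Euclidean spaces;
\item $f$ is measurable, and the $w_t$ are independent and identically distributed;
\item the cost-per-stage $c:\XX\times\UU\to[0,\infty[$ and the final cost $c_F:\XX\to[0,\infty[$ are measurable.
\end{itemize}
The optimal values of $\EE_x\bigl[\sum_{t<n}c(x_t,u_t)+c_F(x_n)\bigr]$ are given by $V_0\Let c_F$ and
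\begin{equation}\label{e:dp}
V_n(x)\Let\inf_{u\in\UU}\bigl\{c(x,u)+\EE[V_{n-1}(f(x,u,w_0))]\bigr\}.
\end{equation}
A \emph{gauge} is an unbounded concave function $\phi:[0,\infty[\to[0,\infty[$ such that $\phi(y)\le\alpha y$ for some $\alpha<1$ and all $y$.

\begin{assumption}
Our standing hypotheses are the following.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} For every $n\ge1$ the infimum in \eqref{e:dp} is attained by a measurable $\kappa_n:\XX\to\UU$.
\item\label{A2} There are a measurable $g:\XX\to\UU$ and $b>0$ such that
\[
c(x,g(x))+\EE[c_F(f(x,g(x),w_0))]\le c_F(x)+b\quad\text{for all }x.
\]
\item\label{A3} There are a gauge $\phi$ and $a\ge0$ with $c(x,u)\ge\phi(c_F(x))-a$ for all $(x,u)$.\hfill$\diamondsuit$
\end{enumerate}
\end{assumption}

Sufficient conditions for \ref{A1} can be found in \cite[Chapter 3]{HL96}. Condition \ref{A2} is that of \cite{CL}, except that there the term $b$ is allowed only on a bounded set. Condition \ref{A3} holds whenever $c_F$ is bounded on bounded sets and $\inf_uc(x,u)\to\infty$ as $\norm x\to\infty$. To see this, choose $0=y_0<y_1<\cdots$, with nondecreasing gaps of length at least $2$, such that $c_F(x)\ge y_k$ implies $c(x,u)\ge k$. Then interpolate $\phi(y_k)=k$ linearly and take $a=1$.

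The receding horizon policy with horizon $N$ is $u_t=\kappa_N(x_t)$. We write $\PP^N_x$ and $\EE^N_x$ for probabilities and expectations under it, and
\[
J_N(x)\Let\limsup_{T\to\infty}\frac1T\,\EE^N_x\Bigl[\sum_{t<T}c(x_t,u_t)\Bigr].
\]
Let $c_n(x)\Let c(x,\kappa_n(x))$, and let $P_n$ be the transition kernel of \eqref{e:sys} under $\kappa_n$, so that $V_n=c_n+P_nV_{n-1}$. By \ref{A2} we have $V_1\le V_0+b$, and hence $V_{n+1}\le V_n+b$ for all $n$ by induction. This gives the estimates of \cite[Theorem 3, Proposition 4, Theorem 11]{CL}:
\begin{equation}\label{e:CL}
P_NV_N-V_N\le-c_N+b,\qquad c_N\le V_N\le c_F+Nb,\qquad J_N\le b.
\end{equation}
All upper bounds below hold for every choice of the minimizers $\kappa_n$.

\section{Stability under receding horizon policies}\label{s:stab}

As in \cite{CL}, stability means a bound that holds at every time, rather than on average over time. We begin with an estimate for general processes.

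\subsection{Drift conditions in the absence of irreducibility}
Given a gauge $\phi$, let $\Gamma$ be the inverse of the increasing bijection $y\mapsto y-\phi(y)$ of $[0,\infty[$, and let $\Gamma^k$ be its $k$-th iterate. For nondecreasing $h:[0,\infty[\to[0,\infty[$ define the possibly infinite quantities
\[
I(r)\Let\int_r^\infty\frac{\mathrm dy}{y\phi(y)},\qquad
S(h)\Let\sum_{k\ge0}\sup_{r\ge1}\frac{h(r)}{\Gamma^k(r)},\qquad
\eps_N\Let\frac1N\sum_{k<N}I(\Gamma^k(1)).
\]

\begin{proposition}\label{p:drift}
Let $\phi$ be a gauge, let $\beta>0$, and let $(Y_t)$ be a nonnegative process adapted to a filtration $(\FF_t)$, with $Y_0=y$ and
\begin{equation}\label{e:drift}
\EE[Y_{t+1}\mid\FF_t]\le Y_t-\tfrac12\phi(Y_t)+\beta.
\end{equation}
There exist constants $R_0\ge1$ and $C$, and a sequence $(Q_j)$ with $\sum_{j<N}Q_j\le CN\eps_N$ for every $N$, all depending only on $\phi$ and $\beta$, such that for every $t$:
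\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item $\PP(Y_t>r)\le C(1+y)I(r)$ for $r\ge1$;
\item $\EE[h(Y_t)]\le h(R_0)+C(1+y)S(h)$ for nondecreasing $h\ge0$;
\item $\PP(Y_t>R_0,\dots,Y_{t+j}>R_0)\le(1+\phi(y))Q_j$ for $j\ge0$.
\end{enumerate}
\end{proposition}

The proof combines two known techniques, the last-exit decomposition used in \cite{PR} and the time-dependent concave transformations of \cite{DFMS}. Related consequences of polynomial drift conditions appear in the study of adaptive Monte Carlo methods \cite{Bai}.

\subsection{Stability in terms of the cost functions}
Our first main result identifies the worst case at a given time.

\begin{theorem}\label{t:exact}
Suppose that \ref{A1}--\ref{A3} hold. Put $\beta\Let a+b$ and $\psi(y)\Let y-\phi(y)+\beta$. Fix $r$ with $\phi(r)>\beta$, and define $(r_k)$ by $r_0=r$ and $\psi(r_{k+1})=r_k$. Then for all $N,t\ge1$ and $x\in\XX$,
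\begin{multline}\label{e:exact}
\PP^N_x\bigl(c(x_t,u_t)\ge r+Nb\bigr)\le\PP^N_x\bigl(V_N(x_t)\ge r+Nb\bigr)\\
\le1-\frac{r}{r+(N-1)b}\Bigl(1-\frac{\psi(c_F(x))}{r_{t-1}}\Bigr)^{+}\prod_{k=0}^{t-2}\Bigl(1-\frac\beta{r_k}\Bigr).
\end{multline}
If $a=0$, then for all such $\phi,b,r,N,t$ and every prescribed value of $c_F(x)$, there are a finite-state system satisfying \ref{A1}--\ref{A3} and a choice of $\kappa_N$ for which both inequalities are equalities.
\end{theorem}

The next theorem says which bounds persist uniformly in time.

\begin{theorem}\label{t:iff}
Fix a gauge $\phi$, numbers $a\ge0$ and $b>0$, and a horizon $N$. Consider the systems that satisfy \ref{A1}--\ref{A3} with these data.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item If $I(1)<\infty$, there is a constant $C$ such that each of them satisfies
\[
\sup_t\PP^N_x(V_N(x_t)>r)\le C(1+c_F(x))I(r)\quad\text{for all $x$ and $r\ge1$}.
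\]
If $I(1)=\infty$, one of them has $\sup_t\PP^N_x(c(x_t,u_t)>r)=1$ for some $x$ and all $r$.
\item Let $h\ge0$ be nondecreasing and unbounded. If $S(h)<\infty$, each of them satisfies $\sup_t\EE^N_x[h(V_N(x_t))]<\infty$ for all $x$. If $S(h)=\infty$, one of them has $\sup_t\EE^N_x[h(c(x_t,u_t))]=\infty$ for some $x$.
\end{enumerate}
\end{theorem}

Let $\alpha_\infty\Let\lim_{y\to\infty}\phi(y)/y$. The ratio $\Gamma(y)/y$ decreases to $1/(1-\alpha_\infty)$, so $h(y)=y$ gives $S(h)=\sum_k(1-\alpha_\infty)^k$. Thus the linear comparison between the costs in \cite[Proposition 5]{CL} is exactly what guarantees a bounded expected value function, and Theorem \ref{t:iff} describes what remains true without it. For polynomial costs the answer depends on the horizon.

\begin{theorem}\label{t:poly}
Let $0<q<p$. Suppose that \ref{A1} and \ref{A2} hold and that, for some $B\ge1$ and all $(x,u)$,
\[
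c(x,u)\ge B^{-1}\norm x^q-B,\qquad B^{-1}\norm x^p-B\le c_F(x)\le B(1+\norm x^p).
\]
Put $s_1\Let q$, and $s_N\Let q^2/p$ for $N\ge2$. Then for all $N$ and $x$,
\[
\sup_t\PP^N_x(\norm{x_t}>r)=O(r^{-s_N})\quad\text{as }r\to\infty,
\]
so every moment of order less than $s_N$ is bounded in time. For each $N$, some system satisfying these hypotheses has $\sup_t\EE^N_x[\norm{x_t}^{s_N}]=\infty$ for some $x$.
\end{theorem}

\begin{remark}\mbox{}
\begin{enumerate}[label=\alph*),leftmargin=*]
\item The drop from $q$ to $q^2/p$ occurs because $c_F$ is charged only at the end of the horizon. When $N\ge2$, the controller may choose to pass through a remote state that it expects to leave in time.
\item The counterexamples in Theorems \ref{t:iff} and \ref{t:poly} have coercive costs and need the term $b$ in \ref{A2} only on a bounded set. They carry a clock in the state and use it to synchronize rare excursions, an idea from \cite{PR}. For an irreducible aperiodic closed loop in which the sublevel sets of $c_N$ are petite, the expected cost-per-stage is bounded by \cite[Theorem 14.0.1]{MT}.
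\item The positive assertions of Theorem \ref{t:iff} use only \eqref{e:CL} and \ref{A3}. They therefore extend to any restricted class of policies for which \eqref{e:CL} holds.\hfill$\triangleleft$
\end{enumerate}
\end{remark}

\begin{example}\label{ex:int}
Let $f(x,u,w)=Ax+u+\Sigma(x)w$ on $\R^d$, with $A$ orthogonal and $\norm u\le1$. Suppose that $\EE[w_0]=0$, that $\EE[\norm{w_0}^p]<\infty$ for some $p\ge2$, and that $\Sigma$ is continuous with $\norm{\Sigma(x)}=o(\norm x^{1/2})$ at infinity. The noise may be discrete and $\Sigma$ may be singular. Take $c(x,u)=\norm x^{p-1}+\norm u^2$ and $c_F(x)=\norm x^p$.

Each $V_n$ is continuous by dominated convergence and $\UU$ is compact, so \ref{A1} holds. For a centered random vector $\xi$, Taylor's formula gives
\[
\EE[\norm{z+\xi}^p]\le\norm z^p+C_p\bigl(\norm z^{p-2}\EE[\norm\xi^2]+\EE[\norm\xi^p]\bigr).
\]
Hence $g(x)=-Ax/\max\{1,\norm x\}$ lowers the expected final cost by at least $(p-o(1))\norm x^{p-1}$, and \ref{A2} holds. Condition \ref{A3} holds with $\phi(y)=\frac12\min\{y,y^{1-1/p}\}$, but with no linear gauge. Jensen's inequality gives $V_N(x)\ge((\norm x-N)^+)^p$. Theorem \ref{t:iff}(i) therefore yields $\sup_t\PP^N_x(\norm{x_t}>r)=O(r^{1-p})$ for every $N$. In particular, the closed loop is mean-square bounded if $p>3$.\hfill$\triangle$
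\end{example}

\section{Performance under receding horizon policies}\label{s:perf}

To improve on the constant $b$ in \eqref{e:CL}, we ask that the noise spread the state wherever the cost is moderate.

\begin{assumption}
In this section we add the following condition.
\begin{enumerate}[label=(A\arabic*),leftmargin=*,start=4]
\item\label{A4} There are a probability measure $\nu$ on $\XX$ and numbers $\delta(R)\in\,]0,1[$, $R>0$, such that $\PP(f(x,u,w_0)\in\cdot\,)\ge\delta(R)\nu(\cdot)$ whenever $c(x,u)\le R$.\hfill$\diamondsuit$
\end{enumerate}
\end{assumption}

This holds for $f(x,u,w)=F(x,u)+w$ on $\R^d$ if $w_0$ has a continuous positive density and $F$ is bounded on the sublevel sets of $c$; take $\nu$ uniform on the unit ball. It does not exclude destabilizing policies. Our second main result is stated in terms of
\[
m_N\Let\inf_{z\in\XX}V_N(z).
\]

\begin{theorem}\label{t:perf}
Suppose that \ref{A1}--\ref{A4} hold and that $I(1)<\infty$. There is a constant $C$, depending only on $a$, $b$, $\phi$ and $\delta(\cdot)$, such that for all $N\ge1$ and $x\in\XX$,
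\begin{gather}
\EE^N_x[V_N(x_1)]-V_N(x)\le-c_N(x)+\frac{m_N}N+C\eps_N\bigl(1+c_N(x)\bigr),\label{e:newdrift}\\
J_N(x)\le\frac{m_N}N+C\eps_N,\label{e:perf}\\
\sup_t\PP^N_x(c(x_t,u_t)>r)\le C(1+c_F(x))I(r)\quad\text{for }r\ge1.\label{e:unif}
\end{gather}
Conversely, let $\phi(y)=\frac12\min\{y,y^\theta\}$ with $0<\theta<1$, and let $a=0$, $b=1$. There is a function $\delta(\cdot)$ such that, for each $N$, some two-state system satisfying \ref{A1}--\ref{A4} has
\begin{equation}\label{e:lower}
J_N-\frac{m_N}N\ge\frac18\max\bigl\{N^{-1},N^{-\theta/(1-\theta)}\bigr\}.
\end{equation}
\end{theorem}

The condition $I(1)<\infty$ implies $\eps_N\to0$. If $\phi(y)\asymp y^\theta$ at infinity with $0<\theta<1$, then $I(r)\asymp r^{-\theta}$ and $\Gamma^k(1)\asymp(k+1)^{1/(1-\theta)}$, so that
\[
\eps_N\asymp\begin{cases}N^{-1}&\text{if }\theta>1/2,\\ N^{-1}\ln N&\text{if }\theta=1/2,\\ N^{-\theta/(1-\theta)}&\text{if }\theta<1/2.\end{cases}
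\]
By \eqref{e:lower} these orders are optimal, except possibly for the logarithm at $\theta=1/2$. For the costs of Theorem \ref{t:poly} one has $\theta=q/p$.

Let $J^\star$ be the infimum of the long-run expected average cost over all causal policies and all initial states. Whether $m_N/N$ can be replaced by $J^\star$ is decided by $\alpha_\infty=\lim_{y\to\infty}\phi(y)/y$.

\begin{theorem}\label{t:opt}
Let $\phi$ be a gauge.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*]
\item If $\alpha_\infty>0$ and \ref{A1}--\ref{A4} hold, then $J_N(x)\le J^\star+C\lambda^N$ for all $N$ and $x$, where $C$ and $\lambda<1$ depend only on $a$, $b$, $\phi$ and $\delta(\cdot)$.
\item If $\alpha_\infty=0$, then for all $b>\eta>0$ there is a system satisfying \ref{A1}--\ref{A4}, with $a=0$ and $\delta\equiv\frac12$, such that $J^\star\le\eta$ while $J_N(x)\ge b-\eta$ for all $N$ and $x$.
\end{enumerate}
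\end{theorem}

\begin{remark}\mbox{}
\begin{enumerate}[label=\alph*),leftmargin=*]
\item The leading term in \eqref{e:perf} is at most $V_N(z)/N$ for any state $z$, and this is a number that the controller computes anyway.
\item Let $\kappa$ be any measurable feedback whose closed loop has an invariant probability measure $\mu$. Using $\kappa$ for $N$ stages from the initial law $\mu$ bounds $m_N$, and \eqref{e:perf} gives
\begin{equation}\label{e:oracle}
J_N(x)\le\int c(z,\kappa(z))\,\mu(\mathrm dz)+\frac1N\int c_F\,\mathrm d\mu+C\eps_N,
\end{equation}
with $C$ independent of $\kappa$. Similarly, $\limsup_NJ_N(x)$ does not exceed the average cost of any policy under which $\EE[c_F(x_n)]=o(n)$.
\item The bound \eqref{e:unif} is uniform in the horizon. Without \ref{A4}, the shift $Nb$ in \eqref{e:exact} cannot be removed.\hfill$\triangleleft$
\end{enumerate}
\end{remark}

\begin{example}[Example \ref{ex:int} cont'd]
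Let $\Sigma$ be the identity, let $w_0$ have a continuous positive density, and take $p=3$, so that $c(x,u)=\norm x^2+\norm u^2$. Then \ref{A4} holds and $\theta=2/3$. By \eqref{e:oracle}, the receding horizon policy is at most $O(1/N)$ worse than any given admissible feedback that has an invariant law with a finite third moment.\hfill$\triangle$
\end{example}

\begin{example}
Let $f(x,u,w)=F(x,u)+w$, with $F$ bounded on bounded sets and $w_0$ a nondegenerate Gaussian. Let $c$ be a positive definite quadratic form in $(x,u)$, and suppose that \ref{A1} and \ref{A2} hold with a final cost of at most quadratic growth. Then Theorem \ref{t:opt}(i) applies, and the loss of optimality is exponentially small in $N$.\hfill$\triangle$
\end{example}

\appendix

\section{}\label{s:appA}

Here we prove the statements of \S\ref{s:stab}. A gauge is increasing and subadditive, and $\phi(y)/y$ is nonincreasing. In particular $I(r)\ge\int_r^\infty r\,\mathrm dy/(y^2\phi(r))=1/\phi(r)$. Together with $\Gamma(y)\le y/(1-\alpha)$, this gives
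\begin{equation}\label{e:gauge}
\min\Bigl\{1,\frac yr\Bigr\}\le\frac{\phi(y)}{\phi(r)}\le\phi(y)I(r),\qquad
\Gamma(y)-y=\phi(\Gamma(y))\le\frac{\phi(y)}{1-\alpha}.
\end{equation}

The counterexamples in both appendices are controlled chains with countably many states and two actions, $0$ and $1$. Where only one cost and one transition are specified, they apply to both actions. Once its states are labeled by distinct points of the plane, such a chain has the form \eqref{e:sys} with $w_0$ uniform on $[0,1]$, and \ref{A1} is automatic.

\begin{proof}[Proof of Proposition \ref{p:drift}]
Choose $R_0\ge1$ with $\phi(R_0)\ge4\beta$, and put $\Lambda(z)\Let z+\phi(z)/4$. The iterates $\Lambda^k$ are concave and increasing. With $K\Let\lceil4/(1-\alpha)\rceil$, \eqref{e:gauge} gives $\Lambda^K\ge\Gamma$. Since $\Lambda(z)\le2z$, the integral of $1/(v\phi(v))$ over $[z,\Lambda(z)]$ is at least $1/(16z)$. Hence
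\begin{equation}\label{e:Lambda}
\Lambda^k\ge\Gamma^{\lfloor k/K\rfloor},\qquad\sum_{k\ge0}\frac1{\Lambda^k(r)}\le16I(r).
\end{equation}
On $\{Y_s>R_0\}$ the number $z=\EE[Y_{s+1}\mid\FF_s]$ is at most $Y_s-\phi(Y_s)/4$, so $\Lambda(z)\le Y_s$. Jensen's inequality then gives
\begin{equation}\label{e:super}
\EE[\Lambda^{k+1}(Y_{s+1})\mid\FF_s]\le\Lambda^k(Y_s)\quad\text{on }\{Y_s>R_0\}.
\end{equation}
For $0\le k\le t$, let $A_{t,k}$ be the event that $Y_{t-k},\dots,Y_t$ all exceed $R_0$ and that either $k=t$ or $Y_{t-k-1}\le R_0$. These events partition $\{Y_t>R_0\}$. Applying \eqref{e:super} $k$ times, and then \eqref{e:drift} once if $k<t$, we get
\begin{equation}\label{e:exit}
\EE[\Lambda^k(Y_t);A_{t,k}]\le\begin{cases}R_0+\beta&\text{if }k<t,\\ y&\text{if }k=t.\end{cases}
\end{equation}

For $r\ge R_0$, Markov's inequality and \eqref{e:Lambda} give $\PP(Y_t>r)\le16(R_0+\beta+y)I(r)$. For $r<R_0$ we have $1\le\phi(R_0)I(r)$. This proves (i). Next,
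\[
\EE[h(Y_t);Y_t>R_0]\le(R_0+\beta+y)\sum_{k\ge0}\sup_{r\ge1}\frac{h(r)}{\Lambda^k(r)}\le K(R_0+\beta+y)S(h),
\]
which proves (ii).

The event in (iii) is the union of the $A_{t+j,k}$ with $k\ge j$. By \eqref{e:exit} and \eqref{e:Lambda}, those with $k<t+j$ have total probability at most
\[
Q_j\Let16(R_0+\beta)I(\Lambda^j(1)).
\]
The remaining one has probability at most $\min\{1,y/\Lambda^j(1)\}\le\phi(y)Q_j$, by \eqref{e:gauge}. Finally, \eqref{e:Lambda} gives $\sum_{j<N}I(\Lambda^j(1))\le KN\eps_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exact}]
The function $\psi$ is a convex increasing bijection of $[0,\infty[$ onto $[\beta,\infty[$, and $\psi(y)<y$ for $y\ge r$. Thus $(r_k)$ is well defined and $\beta<r_0<r_1<\cdots$. Extend $\psi$ by $\psi(z)=z+\beta$ for $z<0$. We claim that
\begin{equation}\label{e:chord}
\Bigl(1-\frac{\psi(z)}{r_k}\Bigr)^+\ge\Bigl(1-\frac\beta{r_k}\Bigr)\Bigl(1-\frac z{r_{k+1}}\Bigr)^+\quad\text{for all }z\in\R.
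\end{equation}
On $[0,r_{k+1}]$ the left side is concave and the right side is its chord. For $z>r_{k+1}$ the right side vanishes, and for $z<0$ the claim follows from $r_k<r_{k+1}$.

Put $Z_s\Let V_{N-1}(x_s)-(N-1)b$. Then $-(N-1)b\le Z_s\le c_F(x_s)$ and $V_N(x_s)\le Z_s+Nb$. Since $P_NV_{N-1}=V_N-c_N$, condition \ref{A3} gives
\[
\EE^N_x[Z_{s+1}\mid x_s]\le Z_s+b-c_N(x_s)\le\psi(Z_s).
\]
Let $e_k\Let\EE^N_x[(1-Z_{t-k}/r_k)^+]$. By Jensen's inequality, $e_k\ge\EE^N_x[(1-\psi(Z_{t-k-1})/r_k)^+]$ for $k<t$. Hence $e_{t-1}\ge(1-\psi(c_F(x))/r_{t-1})^+$, and \eqref{e:chord} gives $e_k\ge(1-\beta/r_k)e_{k+1}$ for $k\le t-2$. The lower bound on $Z_t$ yields
\[
\PP^N_x\bigl(V_N(x_t)<r+Nb\bigr)\ge\PP^N_x(Z_t<r)\ge\frac{\EE^N_x[(r-Z_t)^+]}{r+(N-1)b}=\frac{re_0}{r+(N-1)b}.
\]
As $c_N\le V_N$, this proves \eqref{e:exact}.

Now let $a=0$ and prescribe $y_0\ge0$. Take two absorbing states $O$ and $D$, with final cost $0$ and costs-per-stage $0$ and $b$ respectively. The other states are the initial state $(t,y_0)$, the states $(k,0)$ and $(k,r_k)$ for $1\le k<t$, and the state $(0,r)$. Put $c_F(k,y)=y$. Action $0$ at $(k,y)$ costs $y+b$ and leads to $D$. To define action $1$, write $\bar y\Let\min\{\psi(y),r_{k-1}\}$ for $k\ge1$.
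\begin{itemize}[label=$\circ$,leftmargin=*]
\item For $k\ge2$ it costs $y+b-\bar y$. It leads to $(k-1,r_{k-1})$ with probability $\bar y/r_{k-1}$, and otherwise to $(k-1,0)$.
\item For $k=1$ it costs $y+b-\bar y$. It leads to $(0,r)$ with probability $\eta\Let\frac{\bar y+(N-1)b}{r+(N-1)b}$, and otherwise to $O$.
\item At $(0,r)$ it costs $r+Nb$ and leads to $O$.
\end{itemize}
Conditions \ref{A2}, with $g=0$, and \ref{A3} hold. We show by induction that $V_n(k,y)=y+nb$ for $n\le N$. In \eqref{e:dp}, action $0$ yields $y+nb$. In the three cases above, action $1$ yields $y+nb$, $y+Nb-\eta(N-n)b$ and $y+Nb$. Each of these is at least $y+nb$, with equality for $n=N$. So we may take $\kappa_N=1$.

Under this policy $x_t$ is either $(0,r)$, where $c_N=V_N=r+Nb$, or $O$, where both vanish. From any $(k,r_k)$ the chain reaches $(0,r)$ surely. Multiplying the transition probabilities along the remaining path shows that $\PP^N_x(x_t=O)$ is the quantity subtracted from $1$ in \eqref{e:exact}.
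\end{proof}

\begin{proof}[Proof of Theorem \ref{t:iff}]
By \eqref{e:CL} and \ref{A3} we have $\phi(V_N)\le c_N+a+\phi(Nb)$. Hence $Y_t=V_N(x_t)$ satisfies \eqref{e:drift} with $\beta=a+b+\phi(Nb)$, and Proposition \ref{p:drift} gives both positive assertions.

For the converses we build a chain out of \emph{blocks}. Given $n\ge1$ and $\rho_0,\dots,\rho_{n-1}\ge1$, put $\eta_k\Let\min\{b,\frac12\}/\Gamma^k(\rho_k)$. A block is entered at $(n,0)$ and consists of the finitely many states $(k,y)$ reachable by the following rules, which apply for $k\ge1$:
\begin{itemize}[label=$\circ$,leftmargin=*]
\item $(k,0)$ moves to $(k-1,\Gamma^{k-1}(\rho_{k-1}))$ with probability $\eta_{k-1}$, and otherwise to $(k-1,0)$;
\item $(k,y)$ with $y>0$ moves to $(k-1,y-\phi(y))$.
\end{itemize}
We call $y$ the level of the state. After $n$ steps the chain is at an exit state $(0,Y)$, and
\begin{equation}\label{e:block}
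\PP(Y=0)=\prod_{k<n}(1-\eta_k),\qquad\EE[h(Y)]\ge\PP(Y=0)\sum_{k<n}\eta_kh(\rho_k).
\end{equation}
Put $c_F(k,y)=y$. Let the cost-per-stage be $\phi(y)$ for $k\ge1$ and $y$ for $k=0$. Concatenate infinitely many disjoint blocks, each exit state leading to the entrance of the next block, and start at the first entrance. Place the states of level $y$ on the circle of radius $1+y$. Then \ref{A3} holds, and so does \ref{A2}, with the term $b$ needed only on the unit circle. The exits occur at deterministic times.

For $z_k=\Gamma^k(r)$, \eqref{e:gauge} gives
\[
\frac1{z_{k+1}}\le\int_{z_k}^{z_{k+1}}\frac{\mathrm dy}{y\phi(y)}\le\frac1{(1-\alpha)z_k}.
\]
So, for each $r\ge1$, the series $\sum_k1/\Gamma^k(r)$ converges if and only if $I(1)<\infty$.

If $I(1)=\infty$, take $\rho_k\equiv j$ in the $j$-th block, and choose its length so that $\PP(Y=j)\ge1-1/j$. This proves the converse in (i). Since $h$ is unbounded, it also proves the converse in (ii) in this case. If $I(1)<\infty$, then $\PP(Y=0)\ge\prod_{k\ge0}(1-1/(2\Gamma^k(1)))>0$ for every block. If in addition $S(h)=\infty$, the sum in \eqref{e:block} can be made arbitrarily large, and we choose the $j$-th block so that $\EE[h(Y)]\ge j$.
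\end{proof}

\begin{proof}[Proof of Theorem \ref{t:poly}]
Put $\theta\Let q/p$. Condition \ref{A3} holds with $\phi$ a small multiple of $\min\{y,y^\theta\}$, for which $I(r)=O(r^{-\theta})$. Since $V_N\ge B^{-1}\norm\cdot^q-B$, Theorem \ref{t:iff}(i) gives the exponent $q\theta=q^2/p$. For $N=1$ we have $P_1c_F=V_1-c_1\le c_F-\phi(c_F)+a+b$. Proposition \ref{p:drift}(i) then applies to $Y_t=c_F(x_t)$ and gives the exponent $p\theta=q$.

For the converse take $\phi(y)=\frac12\min\{y,y^\theta\}$ and $b=\frac12$. Use blocks of lengths $n=1,2,\dots$ with $\rho_k=(k+3N)^{1/(1-\theta)}$. Starting from $2\rho_k$, $k$ applications of $y\mapsto y-\phi(y)$ lower the level by at most $k\phi(2\rho_k)\le\rho_k$. Hence $\rho_k\le\Gamma^k(\rho_k)\le2\rho_k$, so that $\sum_k\eta_k<\infty$ and $\eta_k\rho_k^\theta\ge1/(4(k+3N))$. By \eqref{e:block}, $\EE[Y^\theta]\to\infty$ along the blocks. This time give the exit states the cost-per-stage $\phi(y)$, and place level $y$ on the circle of radius $1+y^{1/p}$. The hypotheses hold, and $\norm{x_t}^q\ge Y^\theta$ at the exit times. This settles $N=1$.

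For $N\ge2$ change the transitions out of each exit state $(0,y)$ as follows.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item Action $1$ leads to a new \emph{peak} state, of norm $1+y^{1/q}$, cost-per-stage $y/4$ and final cost $y^{1/\theta}$. The peak state leads to the next entrance.
\item If $y=0$, action $0$ does the same. If $y>0$, it leads to an infinite deterministic path of new states, whose levels are the successive images of $y$ under $z\mapsto z-\phi(z)$. A state of level $z$ on this path has norm $1+z^{1/p}$, cost-per-stage $\phi(z)$ and final cost $z$.
\end{itemize}
The growth conditions hold, and so does \ref{A2} with $g=0$. Every positive exit level satisfies $y\ge3N$. At such a state the $N$-stage cost of action $0$ is exactly $y$, whereas by \eqref{e:CL} that of action $1$ is at most $y/2+y/4+(N-2)/2<y$. The closed loop therefore visits a peak state after every block, at a deterministic time, and there $\norm{x_t}^{q^2/p}\ge Y^\theta$.
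\end{proof}

\section{}\label{s:appB}

Here we prove the statements of \S\ref{s:perf}. The letter $C$ denotes constants that depend only on $a$, $b$, $\phi$ and $\delta(\cdot)$. We write $\nu(v)=\int v\,\mathrm d\nu$, and put
\[
W_n\Let V_n-m_n+b,\qquad\Delta_n\Let V_{n+1}-V_n.
\]
Then $-V_n\le\Delta_n\le b$. Comparing $V_{n+1}\le c_n+P_nV_n$ with $V_n=c_n+P_nV_{n-1}$ gives a standard inequality of value iteration (see, e.g., \cite{CM}):
\begin{equation}\label{e:sub}
\Delta_n\le P_n\Delta_{n-1},\qquad n\ge1.
\end{equation}
We first show that the $W_n$ are Lyapunov functions uniformly in $n$.

\begin{lemma}\label{l:W}
Suppose that \ref{A1}--\ref{A4} hold, and put $M\Let b+4b/\delta(2b)$ and $\beta\Let a+b+\phi(M)/2$. Then $W_n\le2c_F+M$ and $\nu(W_n)\le M$ for $n\ge0$. For $n\ge1$,
\begin{gather*}
c_n\le W_n,\qquad\phi(W_n)\le2c_n+2a+\phi(M),\\
\max\{P_nW_{n-1},P_nW_n\}\le W_n-\tfrac12\phi(W_n)+\beta.
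\end{gather*}
\end{lemma}

\begin{proof}
Write $H_n\Let V_n-m_n\ge0$ and $\delta\Let\delta(2b)$, and note that $m_n\le m_{n+1}\le m_n+b$. Choose $z$ with $V_{n+1}(z)\le m_{n+1}+b$. Then $c_{n+1}(z)+P_{n+1}H_n(z)\le2b$. So \ref{A4} applies at $z$ and gives $\delta\nu(H_n)\le2b$, whence $\nu(W_n)\le M$.

We prove $H_n\le2c_F+4b/\delta$ by induction, the case $n=0$ being clear. Let $c_g$ and $P_g$ be the cost and the kernel under $g$. Then $H_{n+1}\le c_g+P_gH_n$ and $P_gc_F\le c_F+b-c_g$. At a point where $c_g>2b$,
\[
H_{n+1}\le c_g+2(c_F+b-c_g)+4b/\delta\le2c_F+4b/\delta.
\]
At a point where $c_g\le2b$, the measure $P_g-\delta\nu$ is nonnegative and has mass $1-\delta$, so
\[
H_{n+1}\le c_g+\delta\nu(H_n)+2(c_F+b-c_g)+(1-\delta)4b/\delta\le2c_F+4b/\delta.
\]
Thus $W_n\le2c_F+M$, and the bound on $\phi(W_n)$ follows from subadditivity and \ref{A3}. Next, $c_n=V_n-P_nV_{n-1}\le V_n-m_{n-1}\le W_n$. Finally, $P_nW_{n-1}=W_n-c_n+m_n-m_{n-1}\le W_n-c_n+b$, and $P_nW_n$ obeys the same bound by \eqref{e:CL}. Inserting the bound on $\phi(W_n)$ completes the proof.
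\end{proof}

\begin{proof}[Proof of Theorem \ref{t:perf}]
Proposition \ref{p:drift}(i), applied to $W_N(x_t)\ge c_N(x_t)$, gives \eqref{e:unif}. Summing \eqref{e:newdrift} along the closed loop and using $V_N\ge0$ and $J_N\le b$ gives \eqref{e:perf}. Since $P_NV_N-V_N+c_N=P_N\Delta_{N-1}$, inequality \eqref{e:newdrift} amounts to
\begin{equation}\label{e:goal}
P_N\Delta_{N-1}(x)\le\frac{m_N}N+C\eps_N(1+c_N(x)).
\end{equation}
The numbers $\nu(\Delta_n)$, $n<N$, have average at most $(m_N+M)/N$. We bound the left side of \eqref{e:goal} by the $\ell$-th smallest of them plus an error, and then average over $\ell$.

\emph{Step 1: the planned trajectory.} Let $X_0=x$, and let $X_{t+1}$ have conditional law $P_{N-t}(X_t,\cdot)$ for $t<N$. Put $Y_t\Let W_{N-t}(X_t)$ for $t\le N$ and $Y_t\Let0$ for $t>N$. By Lemma \ref{l:W}, $(Y_t)$ satisfies \eqref{e:drift}, also when the trajectory is started at a later time from any state. Let $R_0$ and $(Q_j)$ be given by Proposition \ref{p:drift}. Since $I(r)\to0$, part (i) of that proposition provides $R$, depending only on $\phi$ and $\beta$, such that a trajectory started at time $s$ with $Y_s\le R_0$ satisfies
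\begin{equation}\label{e:half}
\PP(Y_t\le R)\ge\tfrac12\quad\text{for every }t\ge s.
\end{equation}

Put $\delta\Let\delta(R)$. If $t<N$ and $Y_t\le R$, then $c_{N-t}(X_t)\le R$, and we may generate $X_{t+1}$ by the splitting construction of Nummelin and Athreya--Ney \cite[Chapter 5]{MT}. That is, we toss an independent coin. With probability $\delta$ we draw $X_{t+1}$ from $\nu$ and call $t$ a \emph{regeneration time}; otherwise we draw it from $(P_{N-t}(X_t,\cdot)-\delta\nu)/(1-\delta)$. The trajectory remains Markov, with the same kernels, for the filtration that at time $t$ contains the states up to $t$ and the coins before $t$. We say that a set $G\subset\{0,\dots,N-1\}$ is \emph{missed} if it contains no regeneration time.

\emph{Step 2: the probability of missing a set.} We claim that for any deterministic sets $G_\ell$ with $|G_\ell|=\ell$,
\begin{equation}\label{e:miss}
\sum_{\ell=1}^N\PP(G_\ell\text{ is missed})\le C(1+c_N(x))N\eps_N.
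\end{equation}
For $\ell\ge1$, let $\omega(\ell)$ be the supremum of $\PP(G\text{ is missed})$ over all starting times $s<N$, all starting states with $Y_s\le R_0$, and all $G\subset\{s,\dots,N-1\}$ with $|G|\ge\ell$; the empty supremum is $0$. Put $\omega(\ell)=1$ for $\ell\le0$. Then $\omega$ is nonincreasing.

Fix $1\le\ell\le N$, such a start and such a set $G$, and let $t\Let\min G$. By \eqref{e:half}, the event $E$ that $t$ is not a regeneration time has probability at most $1-\delta/2$. Let $\sigma$ be the first time strictly after $t$ with $Y_\sigma\le R_0$, and put $\xi\Let\sigma-t$. Proposition \ref{p:drift}(iii) gives $\PP(\xi>j)\le\bar Q_j$, where $\bar Q_0\Let1$ and $\bar Q_j\Let(1+\phi(R_0))Q_{j-1}$ for $j\ge1$. At least $\ell-\xi$ elements of $G$ are no smaller than $\sigma$. The strong Markov property at $\sigma$, followed by telescoping, gives
\begin{align*}
\PP(G\text{ is missed})&\le\EE[\omega(\ell-\xi);E]\\
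&\le(1-\delta/2)\omega(\ell)+\sum_{j<N}\bar Q_j\bigl(\omega(\ell-j-1)-\omega(\ell-j)\bigr).
\end{align*}
Here the terms with $j\ge N$ have been omitted because they vanish. Take the supremum on the left, rearrange, and sum over $\ell$. For each $j$ the differences add up to at most $1$. Since $N\eps_N\ge I(1)\ge1/\phi(1)>1$, we obtain
\begin{equation}\label{e:omega}
\sum_{\ell=1}^N\omega(\ell)\le\frac2\delta\sum_{j<N}\bar Q_j\le CN\eps_N.
\end{equation}

For the trajectory started from $x$ at time $0$, let $\sigma_0\ge0$ be the first time with $Y_{\sigma_0}\le R_0$. The strong Markov property gives $\PP(G_\ell\text{ is missed})\le\EE[\omega(\ell-\sigma_0)]$. Hence the left side of \eqref{e:miss} is at most $\EE[\min\{\sigma_0,N\}]+\sum_{\ell=1}^N\omega(\ell)$. By Proposition \ref{p:drift}(iii) and Lemma \ref{l:W},
\[
\EE[\min\{\sigma_0,N\}]\le\bigl(1+\phi(W_N(x))\bigr)\sum_{j<N}Q_j\le C(1+c_N(x))N\eps_N.
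\]
Together with \eqref{e:omega}, this proves \eqref{e:miss}.

\emph{Step 3: rearrangement.} Put $D_0\Let P_N\Delta_{N-1}(x)$ and $D_t\Let\Delta_{N-t}(X_t)$ for $1\le t\le N$. These variables are integrable because $\EE[V_{N-t}(X_t)]\le V_N(x)$. By \eqref{e:sub} they form a submartingale, which is bounded above by $b$. Let $v_t\Let\nu(\Delta_{N-t-1})$ for $0\le t<N$. Since $m_n\le\nu(V_n)\le m_n+M$ and $(m_n)$ is nondecreasing,
\[
-M\le v_t\le b,\qquad\sum_{t<N}v_t=\nu(V_N)-\nu(V_0)\le m_N+M.
\]
Order these numbers as $v_{(1)}\le\dots\le v_{(N)}$, and let $G_\ell$ be the set of indices of the first $\ell$ of them. Stop $(D_t)$ one step after the first regeneration time in $G_\ell$, or at time $N$ if $G_\ell$ is missed. Given that this first regeneration time equals $t$, the variable $D_{t+1}$ has mean $v_t\le v_{(\ell)}$. Optional stopping therefore gives
\[
D_0\le v_{(\ell)}+(b+M)\,\PP(G_\ell\text{ is missed}).
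\]
Averaging over $\ell=1,\dots,N$ and using \eqref{e:miss} and $1/N\le\eps_N$ yields \eqref{e:goal}.

\emph{The converse.} Fix $y\ge1$ and take two states. State $0$ has $c=c_F=0$ and moves to $1$ with probability $1/(2y)$. State $1$ has $c=\phi(y)+1$ and $c_F=y$, and moves to $0$ with probability $\phi(y)/y$. Then $\Delta_0(0)=\frac12$ and $\Delta_0(1)=1$. Conditions \ref{A1}--\ref{A4} hold with $\nu$ the point mass at $0$ and $\delta(R)=\frac12(1+2R)^{1-1/\theta}$, whatever the value of $y$. The invariant probability of state $1$ is $1/(1+y^\theta)$, so
\[
J_N=\frac12+\frac1{2(1+y^\theta)},\qquad\frac{m_N}N\le\frac{V_N(0)}N=\frac12+\frac1{2N}\sum_{t<N}\PP_0(x_t=1).
\]
For $y=1$ we have $\PP_0(x_t=1)=\frac12$ for $t\ge1$, and $J_N-V_N(0)/N=1/(4N)$. For $y=N^{1/(1-\theta)}$, the bound $\PP_0(x_t=1)\le t/(2y)$ gives
\[
J_N-\frac{V_N(0)}N\ge\frac1{4y^\theta}-\frac N{8y}=\frac18N^{-\theta/(1-\theta)}.\qedhere
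\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:opt}]
(i) We adapt the weighted coupling of Hairer and Mattingly \cite{HM} to two different kernels and to weights that vary with $n$. Since $\phi(y)\ge\alpha_\infty y$, Lemma \ref{l:W} and \ref{A3} give, for $n\ge1$ and $\gamma\Let1-\alpha_\infty/2$,
\[
P_nW_{n-1}\le\gamma W_n+\beta,\qquad c_F\le(W_n+a)/\alpha_\infty.
\]
In particular $P_{n+1}V_{n-1}$ is finite, and $V_n\le c_{n+1}+P_{n+1}V_{n-1}$ gives $\Delta_n\ge P_{n+1}\Delta_{n-1}$. Put $s_0\Let4\beta/(1-\gamma)$, $\delta\Let\delta(s_0)$ and $\zeta\Let\delta/(4\beta)$. Let $L_n\ge0$ be the least constant such that
\[
\Delta_n(x)-\Delta_n(z)\le L_n\bigl(1+\zeta W_n(x)+\zeta W_{n+1}(z)\bigr)\quad\text{for all }x,z.
\]
Then $L_0\le C$, because $\Delta_0(x)-\Delta_0(z)\le b+c_F(z)$.

Let $n\ge1$ and $s\Let W_n(x)+W_{n+1}(z)$. For any coupling $(X,Z)$ of $P_n(x,\cdot)$ and $P_{n+1}(z,\cdot)$, \eqref{e:sub} and the preceding bounds give
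\[
\Delta_n(x)-\Delta_n(z)\le\EE[\Delta_{n-1}(X)-\Delta_{n-1}(Z)]\le L_{n-1}\bigl(\PP(X\ne Z)+\zeta(\gamma s+2\beta)\bigr).
\]
If $s\le s_0$, then $c_n(x)$ and $c_{n+1}(z)$ are at most $s_0$, and \ref{A4} provides a coupling with $\PP(X\ne Z)\le1-\delta$. The factor multiplying $L_{n-1}$ is then at most $1-\delta/2+\zeta\gamma s$. If $s>s_0$, it is at most $1+\zeta(1+\gamma)s/2$. Hence $L_n\le\lambda L_{n-1}$, where
\[
\lambda\Let\max\Bigl\{1-\frac\delta2,\ \gamma,\ \frac{1+\zeta(1+\gamma)s_0/2}{1+\zeta s_0}\Bigr\}<1.
\]

We have $W_n(x)\le2c_F(x)+M\le C(1+c(x,u))$ for every $u$. Therefore, with $e\Let C\lambda^N$,
\[
\Delta_{N-1}(x)-e(1+c(x,u))\le\Delta_{N-1}(z)+e(1+c(z,u'))\quad\text{for all }x,z,u,u'.
\]
Let $\varrho$ be the supremum of the left side. Then $|\Delta_{N-1}(x)-\varrho|\le e(1+c(x,u))$ for all $(x,u)$. By \eqref{e:dp},
\begin{equation}\label{e:bell}
c(x,u)+\EE[V_{N-1}(f(x,u,w_0))]-V_{N-1}(x)\ge\Delta_{N-1}(x),
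\end{equation}
with equality for $u=\kappa_N(x)$. Summing the equality along the closed loop gives $J_N\le\varrho+e(1+b)$.

Now take any policy and initial state with average cost $J\le b$. By \eqref{e:CL} such pairs exist, so $J^\star$ is the infimum over them. Since $V_{N-1}(x)\le(c(x,u)+a)/\alpha_\infty+Nb$, the numbers $\EE[V_{N-1}(x_T)]$ are finite. They are bounded along the infinitely many $T$ with $\EE[c(x_T,u_T)]\le b+1$. Summing \eqref{e:bell} over $t<T$, dividing by $T$ and passing to the limit along these $T$ gives $J\ge\varrho-e(1+b)$. Thus $J_N\le J^\star+2e(1+b)$.

(ii) Since $\phi(y)/y\to0$, we can choose $y_1<y_2<\cdots$ such that
\[
y_{j+1}\ge2y_j,\qquad b\sum_{j\ge1}\frac{\phi(y_j)}{y_j}\le\eta,\qquad\tau_0\Let\frac b{y_1}\le\min\Bigl\{\frac12,\frac\eta{2b}\Bigr\}.
\]
Put $b'\Let b-\eta$. The states are $0,1,2,\dots$, with $c_F(0)=0$ and $c_F(j)=y_j$ for $j\ge1$. At state $0$, action $0$ costs $b'$ and leaves the state unchanged. Action $1$ costs nothing and leads to $1$ with probability $\tau_0$, and otherwise to $0$. A state $j\ge1$ costs $\phi(y_j)$ and moves to $j+1$ with probability $\tau_j\Let(y_j-\phi(y_j))/y_{j+1}\le\frac12$, and otherwise to $0$. All the assumptions hold, with $\nu$ the point mass at $0$.

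We show by induction that $V_n(0)=nb'$ and $V_n(j)\ge y_j+(n-2)b'$ for $j\ge1$. This is clear for $n=0$. If it holds for $n$, then
\[
V_{n+1}(j)\ge\phi(y_j)+\tau_jy_{j+1}+nb'-2\tau_jb'\ge y_j+(n-1)b'.
\]
At state $0$, action $0$ yields $(n+1)b'$, whereas action $1$ yields at least $b+nb'-2\tau_0b'>(n+1)b'$. This completes the induction and shows that $\kappa_N(0)=0$ for every $N$. The closed loop is almost surely absorbed at $0$, so $J_N\ge b'$.

If instead action $1$ is always used and $x_0=0$, then $\PP(x_t=j)\le\tau_0\tau_1\cdots\tau_{j-1}\le b/y_j$ for $j\ge1$. The expected cost at every time is then at most $\eta$, and so $J^\star\le\eta$.
\end{proof}

\end{document}
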